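# A Short Proof and a Correction of the MONGOOSE Maintenance Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Theorem B.1 of Chen et al. (2021) asserts that the MONGOOSE scheduler maintains an LSH table in amortized expected time $\widetilde O((C_1+C_2)\|g\|_2)$. Under the mean and variance hypotheses used in its proof, **this bound is false in general**: it can fail by a factor of about $n^{1/4}$. We therefore cannot prove the statement exactly as printed. We give a short proof, for the same algorithm and hypotheses, of the bound with one additional term, and we show that this term is necessary. Consequently our theorem yields the printed bound for all costs and all $C_1,C_2$ for which it is true, provided larger batches never cost less in total. The additional term can be dropped when the noise is Gaussian, or small in each row. The proof needs no sorted potential, no rearrangement inequality and no Hessian estimates.

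## 1 SLOW CHANGE ASSUMPTIONS

This section fixes the model. We work from the appendix of Chen et al. (2021), and labels such as "B.1" refer to it. The assumptions and the algorithm are restated in the form in which that appendix uses them. Throughout, $n\ge 8$, logarithms are natural, and $\widetilde O$ hides powers of $\log n$. The tolerance $\epsilon=\epsilon_{\rm mds}$ is a constant with $0<\epsilon\le\min\{1,c_1-c_2\}$.

**Settings.** The weights $w^{(0)},w^{(1)},\ldots\in\mathbb R^{n\times d}$ form a random sequence. We write $\mathbb E_k$ and $\Pr_k$ for conditioning on the history through round $k$.

**Assumption 1.1** (Slow change)**.** *In each round, write $w^{(k+1)}-w^{(k)}=\mu+\xi$, where $\mu=\mathbb E_k[w^{(k+1)}]-w^{(k)}$ is the drift and $\xi$ is the noise. With $\gamma_i=\mathbb E_k\|\xi_i\|_2^2$, we have*
$$\sum_{i=1}^n\|\mu_i\|_2^2\le C_1^2,\qquad \sum_{i=1}^n\gamma_i^2\le C_2^2 .$$

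The rows need not be independent.

**Assumption 1.2** (Batch cost)**.** *Rehashing $r$ rows together costs $rt_r$, where $t_r>0$ is non-increasing and $rt_r=n^\rho$ for $r\le n^\alpha$.*

Let $a=\min\{\rho,\alpha\}$, and treat $n^a$ as an integer. Put $g_r=n^{\rho-a}$ for $r\le n^a$ and $g_r=t_r$ for $n^a<r\le n$. Then $g$ is non-increasing, and a batch of $r\ge n^a$ rows costs $rg_r$. With $g_r=0$ for $r>n$, define
$$G(s)=\int_0^s g_{\lceil u\rceil}\,du ,\qquad\text{so that } G(r)=g_1+\dots+g_r .$$

**Queries.** Let $\mathrm{sim}(h,\cdot)$ be a 1-Lipschitz similarity, such as the inner product with a unit query $h$. We call an answer *$(c_1,c_2)$-accurate* if, with high probability, it contains every $i$ with $\mathrm{sim}(h,w_i)\ge c_1$ and no $i$ with $\mathrm{sim}(h,w_i)\le c_2$.

As in the source, the underlying table is a black box with the standard LSH costs. It stores a copy $v$ of the weights and is built in time $\widetilde O(dn^{1+\rho})$. In time $\widetilde O(n^\rho d)$ it returns $\widetilde O(n^\rho)$ candidates, which with high probability include every $i$ with $\mathrm{sim}(h,v_i)\ge c_1-\epsilon/2$. Like the source, we omit the output-size charge for queries that have many near rows.

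**Algorithm 1** (The scheduler)**.** Initially $v=w^{(0)}$. Row $i$ is *stale* if $\|w_i-v_i\|_2\ge\epsilon/2$.

UPDATE$(w)$:

1. Let $y=w-v$, and let $r$ be the number of stale rows. If $r<n^a$, return.
2. Order the rows so that $\|y_{\pi(1)}\|_2\ge\dots\ge\|y_{\pi(n)}\|_2$.
3. While $1.5r<n$ and $\|y_{\pi(\lceil1.5r\rceil)}\|_2\ge(1-1/\log n)\|y_{\pi(r)}\|_2$, set $r\leftarrow\lceil1.5r\rceil$.
4. Set $v_i\leftarrow w_i$ for $i=\pi(1),\dots,\pi(r)$, and rehash these rows in one batch.

QUERY$(h)$: Among the table's candidates and the stale rows, return those with $\mathrm{sim}(h,w_i)>c_2$.

## 2 DYNAMIC MAINTENANCE DATA STRUCTURE

Algorithm 1 is the lazy update rule of Cohen et al. (2019), which Chen et al. (2021) carried over to hash tables. We analyze it in the following order.

- Section 2.1 states the corrected theorem.
- Section 2.2 defines the potential and derives the theorem from two estimates.
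- Sections 2.3 and 2.4 prove these estimates, one for changes of $w$ and one for changes of $v$.
- Section 2.5 records the elementary facts about the potential that they use.
- Section 2.6 gives the lower bound and the counterexample. The upper bound does not depend on it.

### 2.1 MAIN RESULT

We use the parameters
$$\delta=\frac{2^{-13}}{\log n},\qquad \lambda=\frac{\log(4n)}{\delta},\qquad \eta=\frac1{3\lambda}=\Theta(\log^{-2}n).$$

**Theorem 2.1** (LSH maintenance)**.** *Under Assumptions 1.1 and 1.2, Algorithm 1 is $(c_1,c_2)$-accurate, with initialization time $\widetilde O(dn^{1+\rho})$ and query time $\widetilde O(n^\rho d)$. Over any number $T$ of rounds, the following hold.*

1. *The amortized expected rehashing time of* UPDATE *is*
$$\widetilde O\big((C_1+C_2)\|g\|_2+G(C_2\sqrt n)\big).\tag{1}$$
2. *Suppose also that the noise always satisfies $\|\xi_i\|_2\le\eta\epsilon$, or that it always satisfies $\mathbb E_k\|\xi_i\|_2^4\le\kappa\gamma_i^2$ with $\kappa=\widetilde O(1)$. Then this time is*
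$$\widetilde O\big((C_1+C_2)\|g\|_2\big).\tag{2}$$

Eq. 2 is the bound printed in Theorem B.1. Part 2 covers deterministic sequences, and conditionally Gaussian noise with any covariance ($\kappa=3$). As in Lemma B.3, the cost of reading and ordering the changed weights is charged to training.

### 2.2 PROOF OF THEOREM 2.1

The original potential applies a function $\psi\ge0$ to each row error and weights the $i$-th largest value by $g_i$. By the layer-cake formula, it equals
$$\int_0^\infty G\big(\#\{i:\psi(x_i)>\theta\}\big)\,d\theta .$$
We keep this shape but soften the count. This has two benefits.

- A soft count is a sum over rows, so its expected change can be bounded one row at a time. Jensen's inequality then handles the concave function $G$.
- The stopping rule leaves a gap among the errors. For thresholds inside the gap, a batch of size $r$ lowers the count from at least $r$ to at most $3r/4$.

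#### 2.2.1 PROOF OF CORRECTNESS

**Accuracy.** Suppose $\mathrm{sim}(h,w_i)\ge c_1$. Either row $i$ is stale and is examined directly, or $\mathrm{sim}(h,v_i)\ge c_1-\epsilon/2$ and the table supplies it. The final test keeps this row and discards all rows of similarity at most $c_2$.

**Definition of $x$ and $y$.** From here through Section 2.5 we rescale the weights so that $\epsilon=1$. This replaces $C_1,C_2$ by $C_1/\epsilon,C_2/\epsilon^2$. Let
$$x^{(k)}=w^{(k)}-v^{(k)},\qquad y^{(k)}=w^{(k+1)}-v^{(k)} .$$
Let $r_k$ be the size of the batch that turns $y^{(k)}$ into $x^{(k+1)}$. If there is no batch, we read $r_kg_{r_k}$ as $0$.

**Definition of the potential.** For $\theta\in[0,1]$, $z\in\mathbb R^d$ and $x\in\mathbb R^{n\times d}$, let
$$\phi_\theta(z)=\min\big\{1,\,e^{\lambda(\|z\|_2^2-\theta)}\big\},\qquad N_\theta(x)=\sum_{i=1}^n\phi_\theta(x_i),\qquad \Psi(x)=\int_0^1G(N_\theta(x))\,d\theta .$$
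Each of these is bounded and non-decreasing in the row norms. In particular, $\Psi(x^{(T)})\ge\Psi(0)=\Psi(x^{(0)})$.

**Bounding the potential.** Let $J$ be any number that bounds the expected number of large jumps in every round:
$$\sum_{i=1}^n\Pr\nolimits_k\big[\|\xi_i\|_2>\eta\big]\le J .$$
Lemmas 2.3 and 2.4 below give
$$\mathbb E\big[\Psi(x^{(k+1)})-\Psi(x^{(k)})\big]\le(2\lambda C_1+10\lambda^2C_2)\|g\|_2+G(J)-\frac\delta4\,\mathbb E[r_kg_{r_k}].$$
The left sides have a nonnegative sum over $0\le k<T$. Hence
$$\frac1T\sum_{k=0}^{T-1}\mathbb E[r_kg_{r_k}]\le\frac4\delta\Big((2\lambda C_1+10\lambda^2C_2)\|g\|_2+G(J)\Big).\tag{3}$$

For Part 1, we have $\sum_i\gamma_i\le C_2\sqrt n$, so Markov's inequality allows $J=C_2\sqrt n/\eta^2$. Then $G(J)\le\eta^{-2}G(C_2\sqrt n)$ by Lemma 2.5(1).

For Part 2, the first condition allows $J=0$. The second allows $J=\kappa C_2^2/\eta^4$, again by Markov's inequality. Then $G(J)\le2\sqrt J\,\|g\|_2=\widetilde O(C_2\|g\|_2)$ by Lemma 2.5(2).

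#### 2.2.2 INITIALIZATION TIME, UPDATE TIME, QUERY TIME

The next lemma accounts for the remaining costs in Theorem 2.1.

**Lemma 2.2** (Other costs)**.** *Initialization takes $\widetilde O(dn^{1+\rho})$ time and a query takes $\widetilde O(n^\rho d)$ time. Apart from rehashing, an update that changes $S$ rows takes amortized time $O(Sd+S\log n)$.*

*Proof.* Initialization builds one table. A query examines $\widetilde O(n^\rho)$ candidates and fewer than $n^a\le n^\rho$ stale rows. Keep the error norms in a balanced search tree that supports rank queries. Then each changed row and each refreshed row costs $O(d+\log n)$. A refreshed row has nonzero error, so we can charge it to a change made since its previous refresh. □

### 2.3 BOUNDING $w$ MOVE

**Lemma 2.3** ($w$ move)**.** *In every round,*
$$\mathbb E_k[\Psi(y^{(k)})]-\Psi(x^{(k)})\le(2\lambda C_1+10\lambda^2C_2)\|g\|_2+G(J).$$

*Proof.* We prove this for the integrand at each fixed $\theta$, and omit $\theta$ from the notation. Let $x=x^{(k)}$ and $z=x+\mu$, so that $y^{(k)}=z+\xi$. The history determines $z$.

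**Drift.** By Lemma 2.5(3), $\sqrt{N(z)}\le\sqrt{N(x)}+\lambda C_1$. By Lemma 2.5(2),
$$G(N(z))\le G(N(x))+2\lambda C_1\|g\|_2.\tag{4}$$

**Noise.** We claim that each row satisfies
$$\mathbb E_k[\phi(z_i+\xi_i)]\le\phi(z_i)(1+10\lambda^2\gamma_i)+\Pr\nolimits_k[\|\xi_i\|_2>\eta].\tag{5}$$
This is immediate if $\phi(z_i)=1$. Otherwise $\|z_i\|_2\le1$, and since $\mathbb E_k\xi_i=0$ it suffices to show that for every $h\in\mathbb R^d$,
$$\phi(z_i+h)\le\phi(z_i)\big(1+2\lambda\langle z_i,h\rangle+10\lambda^2\|h\|_2^2\big)+\mathbf 1[\|h\|_2>\eta].$$
For $\|h\|_2>\eta$, this holds because $\phi\le1$ and the expression in parentheses is at least $(1-\lambda\|h\|_2)^2\ge0$. For $\|h\|_2\le\eta$, put $u=\lambda(2\langle z_i,h\rangle+\|h\|_2^2)$. Then $|u|\le3\lambda\|h\|_2\le1$, and the inequality follows from
$$\phi(z_i+h)\le\phi(z_i)e^u\le\phi(z_i)(1+u+u^2).$$

Now let $s=N(z)$ and sum Eq. 5 over the rows. Since $\sum_i\phi(z_i)^2\le s$, the Cauchy–Schwarz inequality gives
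$$\mathbb E_k[N(z+\xi)]\le s+10\lambda^2C_2\sqrt s+J.$$
Therefore
$$\begin{aligned}
\mathbb E_k[G(N(z+\xi))]&\le G\big(s+10\lambda^2C_2\sqrt s+J\big)&&\text{by Jensen's inequality}\\
&\le G(s)+10\lambda^2C_2\sqrt s\,G'(s)+G(J)&&\text{by Lemma 2.5(1)}\\
&\le G(s)+10\lambda^2C_2\|g\|_2+G(J)&&\text{by Lemma 2.5(2).}
\end{aligned}$$
Combining this with Eq. 4 proves the lemma. □

### 2.4 BOUNDING $v$ MOVE

**Lemma 2.4** ($v$ move)**.** *In every round, $\Psi(y^{(k)})-\Psi(x^{(k+1)})\ge\delta\, r_kg_{r_k}/4$.*

*Proof.* We may assume that a batch occurs. Write $y=y^{(k)}$, $x'=x^{(k+1)}$, $r=r_k$ and $\sigma=\min\{1,\|y_{\pi(r)}\|_2\}$. The loop starts at an error of at least $1/2$ and makes at most $\log_{1.5}n\le2.5\log n$ passes. Thus
$$\sigma\ge\tfrac12(1-1/\log n)^{2.5\log n}\ge\tfrac12\cdot4^{-2.5}=2^{-6}.$$

Call an error *small* if its norm is below $(1-1/\log n)\sigma$. Its squared norm is then at most $\sigma^2-\sigma^2/\log n\le\sigma^2-2\delta$.

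Every row of $y$ with rank above $1.5r$ is small. Indeed, its norm is below $(1-1/\log n)\|y_{\pi(r)}\|_2$ because the loop stopped, and below $1/2\le1-1/\log n$ because the row is not stale. The batch sets the first $r$ errors to zero, so all but at most $r/2$ rows of $x'$ are small.

Consequently, for every $\theta\in[\sigma^2-\delta,\sigma^2]\subseteq[0,1]$,
$$N_\theta(y)\ge r,\qquad N_\theta(x')\le\frac r2+ne^{-\lambda\delta}=\frac r2+\frac14\le\frac{3r}4 .$$
On this interval the integrand of $\Psi$ falls by at least $G(r)-G(3r/4)\ge rg_r/4$. Elsewhere it does not increase. □

### 2.5 POTENTIAL FUNCTION

**Lemma 2.5** (Properties of $G$ and $N_\theta$)**.** *Let $G'$ denote the right derivative.*

1. *$G$ is concave and non-decreasing, with $G(0)=0$. Hence it is subadditive, and $G(cs)\le cG(s)$ for $c\ge1$.*
2. *$\sqrt s\,G'(s)\le\|g\|_2$ for all $s\ge0$. Hence $u\mapsto G(u^2)$ is $2\|g\|_2$-Lipschitz.*
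3. *$\sqrt{N_\theta}$ is $\lambda$-Lipschitz in the Frobenius norm.*

*Proof.* Part 1 holds because $g$ is nonnegative and non-increasing.

For Part 2, let $r=\lfloor s\rfloor+1$. Then $sG'(s)^2\le rg_r^2\le g_1^2+\dots+g_r^2$.

For Part 3, view $\sqrt{\phi_\theta(z)}$ as a continuous function of $u=\|z\|_2$. Its derivative is $\lambda ue^{\lambda(u^2-\theta)/2}\le\lambda$ for $u<\sqrt\theta$, and it is constant afterwards. Since $\sqrt{N_\theta(x)}$ is the Euclidean norm of the vector $(\sqrt{\phi_\theta(x_i)})_i$, the triangle inequality gives the claim. □

This completes the proof of Theorem 2.1.

### 2.6 EXAMPLES

**The additional term is necessary.** A variance bound permits a few rows to move a long way in one round. The scheduler must pay for these rows.

**Theorem 2.6** (Lower bound)**.** *Let $q=C_2\sqrt n/\epsilon^2\in(0,n]$. There is a sequence with zero drift that satisfies Assumption 1.1 and on which Algorithm 1 has expected rehashing cost $qg_{\lceil q\rceil}$ in every round. If the total cost $rt_r$ is non-decreasing in $r$, this is at least $G(q)/(2+2\log n)$.*

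*Proof.* Let $b=\max\{n^a,\lceil q\rceil\}$ and fix a unit vector $e$. In each round, with probability $q/b$, choose a uniformly random set of $b$ rows and add $\pm\epsilon e$ to each, with independent fair signs. Otherwise change nothing. Then $\mu=0$ and $\gamma_i=\epsilon^2q/n=C_2/\sqrt n$, as required.

Suppose $v=w$ before such a move. Afterwards, $b\ge n^a$ rows have error $\epsilon$ and the others have error $0$. The algorithm rehashes exactly these $b$ rows, which restores $v=w$. The expected cost per round is therefore $(q/b)\cdot bg_b=qg_{\lceil q\rceil}$.

If $q\le1$, this equals $G(q)$. Otherwise let $p=\lceil q\rceil\le2q$. Since $rg_r$ is non-decreasing,
$$G(q)\le\sum_{r=1}^p\frac{pg_p}r\le2qg_p(1+\log n).\qquad\square$$

Suppose now that $rt_r$ is non-decreasing, and that the parameters are such that Eq. 2 holds for every admissible sequence. If $q\le n$, Theorem 2.6 forces $G(C_2\sqrt n)=\widetilde O((C_1+C_2)\|g\|_2)$. If $q>n$, the same estimate follows from $G\le\sqrt n\,\|g\|_2\le C_2\|g\|_2/\epsilon^2$. In both cases Eq. 1 reduces to Eq. 2. Thus Theorem 2.1 contains every parameter regime in which Theorem B.1 is valid.

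**Comparing with the printed bound.** The following costs lie outside those regimes.

**Example 2.7** (Counterexample to Theorem B.1)**.** *Let $0<\alpha<1/2$ and $\alpha\le\rho$, and let $t_r=n^{\rho-\alpha/2}/\sqrt r$ for $r\ge n^\alpha$. Take $n$ to be a square, $C_1=0$ and $C_2=\epsilon^2$, so that $q=\sqrt n$. Then*
$$\|g\|_2\le n^{\rho-\alpha/2}\sqrt{1+\log n},$$
*but on the sequence of Theorem 2.6 every round costs*
$$\sqrt n\;t_{\sqrt n}=n^{\rho-\alpha/2}\cdot n^{1/4}.$$

Normalizing the weights does not remove the problem. Negating $\sqrt n$ random unit rows in each round produces the same batch sizes, and satisfies Assumption 1.1 with $C_1=2$ and $C_2=4$.

Nor does a different choice of batches. Consider any scheduler that leaves fewer than $\sqrt n/2$ rows stale after each round. In Example 2.7 the next move makes more than $\sqrt n/2$ rows stale. The scheduler must therefore rehash in every round, at cost at least $n^\rho$, which still exceeds Eq. 2 by a power of $n$.

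**The gap in the original proof.** In Lemma B.6, Eqs. 8 and 10 of the source place the coefficient $g_{\pi^{-1}(i)}$ outside an expectation. But $\pi$ sorts the errors after the noise is drawn, so it depends on the noise. In Example 2.7, the rows that jump always receive the largest coefficients. The left side of Lemma B.5 is then $\epsilon G(\sqrt n)/2$, which is not $\widetilde O(\|g\|_2)$.

## 3 RELATED WORK

### 3.1 LAZY UPDATES

The scheduler and the rank-weighted potential are due to Cohen et al. (2019). Chen et al. (2021) extend that analysis to vector-valued rows. From these works we keep the division into a $w$ move and a $v$ move. We also keep their observation that the loop stops at an error of order $\epsilon$, with a relative gap of order $1/\log n$. Our counterexample concerns Theorem B.1. We make no claim about the linear programming results of Cohen et al., whose random steps have further structure.

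Van den Brand (2020) uses the tools of Cohen et al. under a deterministic $\ell_2$ bound on each step. The simplest earlier treatment we know is that of Lee & Vempala (2021, Algorithm 4 and Lemma 19), who replace the scheduler with a dyadic one. It also assumes an $\ell_2$ bound on each step. Such results do not give the dependence on $C_2$ in Eq. 2, because even Gaussian noise with $C_2=1$ can have Frobenius norm of order $n^{1/4}$.

### 3.2 POTENTIAL FUNCTIONS

The integral formula for a rank-weighted sum is the classical Choquet integral, or Lovász extension (Lovász, 1983). Exponential potentials and the estimate $e^u\le1+u+u^2$ are standard. For example, Cohen et al. (2019) and Lee & Vempala (2021) use exponential potentials to measure distance from the central path. The step that we have not seen in earlier analyses of this scheduler is to put a soft count inside $G$ and apply Jensen's inequality.

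## 4 DISCUSSIONS

The potential $\Psi$ involves no permutation, and this accounts for both the brevity and the validity of the proof. One scalar exponential inequality replaces the piecewise polynomial $\psi$ and its derivative bounds. One count replaces the two cases and the shifted sums of Lemma B.7.

The price lies in logarithmic factors, which Theorem B.1 suppresses. Eq. 3 has $\log^3n$ on $C_1$ and $\log^5n$ on $C_2$, where the source's intermediate estimate claims a single $\log n$. We have not optimized these powers.
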